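# LBG-LoRA: Overcoming Subspace Misalignment in Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) replaces a dense weight update by a product of thin matrices. For $\beta$-smooth, $\mu$-Polyak–Łojasiewicz (PL) losses, Oh, Baik, and Lee showed that their variant SDS-LoRA contracts the loss gap by $1-\mu\alpha/(2\beta)$ per step. Their proof neglects the motion of the adapter's bases, and the alignment $\alpha$ between those bases and the gradient is uncontrolled. We remove both restrictions by changing the training procedure. Our method, LBG-LoRA, satisfies their inequality at every rank with no assumption on the bases. Once the rank is of order $\sqrt N$, up to logarithms, it attains $1-(1-\delta)\mu/\beta$ for any fixed $\delta>0$, after a bounded number of exceptional steps. Here $N$ is the effective dimension of a curvature bound that the method never sees. This is arbitrarily close to the rate of full fine-tuning, and the square root is necessary. A second method attains the same rate when the Hessian rotates freely, given only a pointwise bound on the sum of its positive eigenvalues. Neither result assumes convexity, linearization, or a low-rank minimizer.

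## 1 Introduction

Large pretrained models are commonly specialized by training a small adapter on top of frozen weights, and LoRA [1] takes this adapter to be a low-rank matrix. A basic question is how much convergence speed this restriction costs. On a $\beta$-smooth, $\mu$-PL loss, full gradient descent contracts the gap to the optimum by $1-\mu/\beta$ per step.

Oh, Baik, and Lee [2] route the gradient through orthonormal bases, which removes the condition number of the factors from the rate. Their convergence theorem states

$$\mathcal L_{t+1}-\mathcal L^*\le\Big(1-\frac{\mu\alpha}{2\beta}\Big)(\mathcal L_t-\mathcal L^*),\tag{1}$$

where $\alpha\in[0,2]$ measures the gradient energy captured by the bases. Two gaps remain. First, (1) assumes that refreshing the bases has a negligible effect, a limitation the authors point out. Second, nothing keeps $\alpha$ away from zero.

We address both gaps with **L**ossless **B**asis **G**rowth. One basis is random, and the other gains a column whenever a step makes too little progress.

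Our contributions are the following:

- We show that (1) can fail under the refresh of [2], and we give a procedure for which it holds at every step.
- We prove that at rank $\tilde O(\sqrt N)$ this procedure performs as if $\alpha=2(1-\delta)$ on all but $\tilde O(\sqrt N)$ steps. The rank does not depend on the target accuracy (Theorem 3.1).
- We obtain the same rate in expectation when the curvature directions change freely during training (Theorem 3.2).
- We show that the square-root dependence of both rank bounds is necessary (Proposition 4.1).

## 2 Related Work

**Convergence of LoRA.** The closest result is (1). Preconditioned factor updates also remove the factors' condition number in structured problems with a low-rank solution [3, 4]. For general smooth losses, [5, 6] bound the time to reach a stationary point of the factorized objective. RAC-LoRA [7] converges linearly under PL. With isotropic sampling its rate loses the ratio of rank to width, and it merges a new adapter at every step.

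**Square-Root Rank Thresholds.** Jang, Lee, and Ryu [8] exclude spurious local minima of a linearized, regularized, perturbed objective once $r(r+1)/2$ exceeds the number of training outputs. Nguyen-Chi et al. [9] obtain related rank bounds without linearization. These results concern minimizers and stationary points and do not give a linear rate. Effective-rank assumptions on the Hessian were used for zeroth-order fine-tuning in [10].

**Sketching and Low-Rank Approximation.** We borrow several ideas:

- Treating a few directions exactly and sketching the rest comes from Hutch++ [11]. Amsel et al. [12] obtain a square-root saving from two-sided matrix queries.
- Keeping the triangular QR factor when changing bases is standard in dynamical low-rank approximation [13].
- Our embedding proof uses the variational method of [14, 15].
- Algorithm 2 combines shrinkage in the style of Frequent Directions [16] with the unbiased outer-product sketch of UORO [17].

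The main new step is to learn the exactly treated directions from failed steps while reusing one random basis. This requires an embedding bound that holds even when the learned directions depend on that basis (Lemma A.2).

## 3 Proposed Method

### 3.1 Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the spectral norm. The letter $C$ denotes absolute constants. We use the parameterization of [2] with scale $s=1$:

$$W=W_0+Q_BA+BQ_A^\top\in\mathbb R^{m\times n}.$$

Here $Q_A$ and $Q_B$ each have at most $r\le\min(m,n)$ orthonormal columns, so the adapter has rank at most $2r$. With $G=\nabla\mathcal L(W)$, the factor gradients are $\nabla_A\mathcal L=Q_B^\top G$ and $\nabla_B\mathcal L=GQ_A$. The alignment at step $t$ is defined by

$$\alpha_t\|G\|^2=\|Q_B^\top G\|^2+\|GQ_A\|^2.$$

Let $\mathcal L^*=\inf\mathcal L>-\infty$, where the infimum is over all matrices.

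**Assumption 1 (Smoothness).** There is a self-adjoint operator $0\preceq\mathcal H\preceq\beta I$ on $\mathbb R^{m\times n}$ such that, for all $W$ and $\Delta$,

$$\mathcal L(W+\Delta)\le\mathcal L(W)+\langle\nabla\mathcal L(W),\Delta\rangle+\tfrac12\langle\Delta,\mathcal H\Delta\rangle.$$

**Assumption 2 (PL condition).** For some $0<\mu\le\beta$, we have $\|\nabla\mathcal L(W)\|^2\ge2\mu(\mathcal L(W)-\mathcal L^*)$ on a set containing the iterates.

Every $\beta$-smooth loss satisfies Assumption 1 with $\mathcal H=\beta I$. A sharper $\mathcal H$ lowers the *effective dimension*

$$N=\operatorname{Tr}\big(\mathcal H(\mathcal H+\mu I)^{-1}\big)\le\min\{\operatorname{rank}\mathcal H,\ \operatorname{Tr}\mathcal H/\mu\}.$$

For example, suppose $\mathcal L$ depends on $W$ through $q$ linear measurements. Taking $\mathcal H$ to be $\beta$ times the projector onto their span gives $N\le q$.

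### 3.2 Adverse Effects of Basis Refresh and Misalignment

SDS-LoRA periodically replaces $Q_A$ and $Q_B$ by the orthonormal QR factors of $A^\top$ and $B$, leaving $A$ and $B$ unchanged. This moves $W$, and it can break (1) for any step size $\eta$.

To see this, take $m=n=2$, $r=1$, $Q_A=Q_B=e_1$, and $A^\top=B=ae_1$ with $0<a<\eta/2$. Let $\mathcal L=\frac12\|W-W^*\|^2$, with $W^*$ chosen so that

$$G=\begin{pmatrix}0&-1\\-1&1\end{pmatrix}.$$

Then $\mu=\beta=1$ and $\alpha=2/3$. A gradient step gives $A^\top=B=b:=(a,\eta)^\top$. After a QR refresh with positive diagonal, the adapter is $2bb^\top/\|b\|$. The total change $\Delta$ satisfies $\langle G,\Delta\rangle=2\eta(\eta-2a)/\|b\|>0$, so by convexity the loss increases.

Even when (1) holds, it can be weak. For $m=n=d$ and $\mathcal L=\frac\beta2(\operatorname{Tr}W/\sqrt d-1)^2$, every pair of $r$-column bases has $\alpha=2r/d$. The factor in (1) is then $1-r/d$, although $\mu=\beta$ and $N=1/2$.

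### 3.3 LBG-LoRA: Lossless Basis Growth

Let $P=Q_AQ_A^\top$. The factor $B$ can follow the component $GP$ exactly. We let $A$ follow the remainder $G(I-P)$ through a random basis, amplified by $m/r$ to compensate for the projection.

**Algorithm 1 (Training Procedure of LBG-LoRA).** Fix $\delta\in(0,1)$. Write any initial adapter of rank $r_0\le r$ as $BQ_A^\top$ with $r_0$ columns; $r_0=0$ is allowed. Set $A=0$, and draw $Q_B\in\mathbb R^{m\times r}$ uniformly among matrices with orthonormal columns. Repeat the following steps.

1. Compute the factor gradients. Move to whichever of these two candidates has the smaller loss:
$$\text{plain: }\big(A-\tfrac1{2\beta}\nabla_A\mathcal L,\ B-\tfrac1{2\beta}\nabla_B\mathcal L\big),$$
$$\text{amplified: }\big(A-\tfrac m{r\beta}\nabla_A\mathcal L\,(I-P),\ B-\tfrac1\beta\nabla_B\mathcal L\big).$$
2. Call the iteration *slow* if the loss fell by less than $(1-\delta)\|G\|^2/(2\beta)$. Here and below, $G$ is the gradient before the move.
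3. If the iteration is slow and $Q_A$ has fewer than $r$ columns, draw fresh standard Gaussian vectors $x\in\mathbb R^m$ and $y\in\mathbb R^r$. Set
$$w=(I-P)G^\top\big(x+\sqrt{m/r}\,Q_By\big).$$
Append $w/\|w\|$ to $Q_A$ and a zero column to $B$.
4. If the iteration is slow and $Q_A$ was already full, compute thin QR decompositions $A^\top=Q_A'R_A$ and $B=Q_B'R_B$. Simultaneously set
$$(A,B,Q_A,Q_B)\leftarrow(R_BQ_A^\top,\ Q_BR_A^\top,\ Q_A',\ Q_B').$$

Neither basis update changes $W$. Step 4 installs the same bases as the refresh of [2], but it exchanges the two summands of the adapter. In Step 3, $w\ne0$ almost surely: if $G(I-P)=0$, the amplified candidate is an exact gradient step and the iteration is not slow.

Besides the factor gradients, an iteration uses two loss values, the scalar $\|G\|$, and at most one further product of $G^\top$ with a vector. The updates never use $\mathcal H$ or $\mu$, and nothing is merged into $W_0$.

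### 3.4 Convergence Analysis

**Theorem 3.1.** *Under Assumptions 1 and 2, Algorithm 1 has the following properties.*

*(a) At every rank and every iteration,*

$$\mathcal L_{t+1}-\mathcal L^*\le\Big(1-\frac{\mu\alpha_t}{2\beta}\Big)(\mathcal L_t-\mathcal L^*).$$

*(b) Let $p\in(0,1)$, $\ell=\log_2(4mn/p)$, and $K=\lceil192(\ell+40\sqrt{N\ell}/\delta)\rceil$. Suppose $r\ge C\delta^{-2}(r_0+K)$. With probability at least $1-p$, fewer than $K$ iterations of the entire run are slow, and*

$$\mathcal L_t-\mathcal L^*\le\Big(1-(1-\delta)\frac\mu\beta\Big)^{t-K}(\mathcal L_0-\mathcal L^*)\qquad\text{for all }t\ge K.$$

The proof is in Appendix A. Part (a) is (1) without the slow-subspace assumption. Part (b) replaces $\alpha$ by nearly its largest possible value. The loss never increases, so PL on the initial sublevel set suffices.

For a loss depending on $q$ linear measurements, part (b) gives this rate at rank $\tilde O(\sqrt q)$. That is the scale at which [8] gives a landscape guarantee.

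### 3.5 Extension to Moving Curvature

Theorem 3.1(b) uses one operator $\mathcal H$ for all weights. If features change during training, each Hessian may have small trace while no common bound does. We handle this case by taking a full gradient step and rounding it back to low rank without bias.

**Algorithm 2 (Training with Unbiased Rounding).** Work in epochs of $t_0=\lfloor\beta/\mu\rfloor$ iterations. Each epoch freezes the existing adapter and adds a term $H+\sum_{h\ge0}B_hA_h$, with all matrices initially zero. The matrix $H$ has rank at most $r$, and each $B_h$ has $r$ columns. One iteration is as follows.

1. Compute the SVD $H-G/\beta=\sum_i\sigma_iu_iv_i^\top$, with decreasing $\sigma_i$ padded by zeros. Set $H\leftarrow\sum_{i\le r}(\sigma_i-\sigma_{r+1})u_iv_i^\top$.
2. Split the indices $i\le\min(m,n)$ into $I_0=(0,4r]$ and $I_h=(2^{h+1}r,2^{h+2}r]$ for $h\ge1$. With $\bar\sigma_i=\min(\sigma_i,\sigma_{r+1})$, let $U_h$ and $V_h$ have columns $\sqrt{\bar\sigma_i}\,u_i$ and $\sqrt{\bar\sigma_i}\,v_i$ for $i\in I_h$.
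3. Draw $\xi_h\in\mathbb R^{|I_h|\times r}$ with fresh independent $\mathcal N(0,1/r)$ entries. Set $B_h\leftarrow B_h+U_h\xi_h$ and $A_h\leftarrow A_h+\xi_h^\top V_h^\top$.

**Theorem 3.2.** *Let $\mathcal L$ be $C^2$ and globally $\mu$-PL, with $\beta$-Lipschitz gradient and $\mu\le\beta$. Suppose the positive eigenvalues of $\nabla^2\mathcal L(W)$ sum to at most $\Gamma$ at every $W$. If $\delta\in(0,1)$ and $r\ge2+C\sqrt{\Gamma/(\delta\mu)}$, then Algorithm 2 satisfies*

$$\mathbb E[\mathcal L_t-\mathcal L^*]\le\Big(1-(1-\delta)\frac\mu\beta\Big)^t(\mathcal L_0-\mathcal L^*)\qquad\text{for all }t.$$

*The first $t$ iterations add rank at most $(1+2\mu t/\beta)(2+\log_2d)\,r$, where $d=\min(m,n)$.*

The proof is in Appendix B. For fixed $\delta$, reducing the expected gap by a factor $\varepsilon$ takes total rank $O\big(\sqrt{1+\Gamma/\mu}\,\log(2d)\log(2/\varepsilon)\big)$.

## 4 Lower Bounds

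The first result shows that the square roots above cannot be improved. The second shows that tuning the learning rates of the fixed-basis iteration analyzed in [2] does not give our rate.

**Proposition 4.1.** *For every $k\le\min(m,n)$ there is a loss with $2N=\Gamma/\mu=k^2$ for which every update that halves the initial gap has rank at least $k/2$.*

*Proof.* Let $\mathcal L=\frac\beta2\|S-I_k\|^2$, where $S$ is the leading $k\times k$ block of $W-W_0$. Then $\mu=\beta$, $N=k^2/2$, $\Gamma=\beta k^2$, and $\mathcal L(W_0)=\beta k/2$. By the Eckart–Young theorem, an update of rank $q$ has loss at least $\beta(k-q)/2$. ∎

**Proposition 4.2.** *Let $m=n=d\ge4r$. For any fixed $r$-column bases and learning rates $\eta_A,\eta_B\ge0$, there is a loss with $\mu=\beta$, $N=d$, and $\mathcal L^*=0$ on which gradient descent in $(A,B)$ has $\mathcal L_t\ge(1-4r/d)^{2t}\mathcal L_0$, with $\mathcal L_0>0$.*

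*Proof.* Let $\mathcal S$ be spanned by $I$ and the matrices supported on the first row or first column, so $\dim\mathcal S=2d$. Take $\mathcal L=\frac\beta2\|P_{\mathcal S}(W-W^*)\|^2$. Each step multiplies the residual in $\mathcal S$ by $I-\beta\mathcal K$, where $\mathcal K$ is self-adjoint and

$$\langle M,\mathcal KM\rangle=\eta_A\|Q_B^\top M\|^2+\eta_B\|MQ_A\|^2.$$

Let $\eta=\max(\eta_A,\eta_B)$. Testing on $ue_1^\top$ and $e_1v^\top$, for columns $u$ of $Q_B$ and $v$ of $Q_A$, gives $\lambda_{\max}(\mathcal K)\ge\eta$. Testing on $I$ gives $\lambda_{\min}(\mathcal K)\le2\eta r/d$.

If $\beta\eta\ge2$, then $I-\beta\mathcal K$ has an eigenvalue at most $-1$. Otherwise it has one at least $1-4r/d$. Choose $W^*$ so that the initial residual is a corresponding eigenvector. ∎

At $r\asymp\sqrt{d\log d}$, this contraction factor tends to one as $d$ grows. On the same losses, Theorem 3.1(b) with $\delta=1/2$ gives the factor $1/2$.

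## 5 Conclusion

The SDS-LoRA parameterization can be trained at nearly the rate of full fine-tuning, with no assumption on subspace motion or alignment. Up to logarithms, the worst-case rank required is the square root of the effective dimension. A similar bound holds for low-rank training when the curvature moves.

**Limitations.** The theorems concern new procedures; Section 3.2 shows that (1) fails in general for the published refresh. We treat exact gradients for one weight matrix, do not cover AdamW, and report no experiments. The constants are large, and the dependence on $\delta$ and the logarithms may not be optimal. Amplified steps can be long, so requiring them to stay in a small PL ball is more demanding than it is for plain steps. Algorithm 2 keeps only low-rank state between iterations, but it needs the dense gradient and an SVD within each one.

## References

[1] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

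[2] J. Oh, S. Baik, K. M. Lee. SDS-LoRA: Overcoming anisotropic gradient scaling in low-rank adaptation. arXiv:2606.16454.

[3] T. Tong, C. Ma, Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. JMLR, 2021.

[4] F. Zhang, M. Pilanci. Riemannian preconditioned LoRA for fine-tuning foundation models. ICML, 2024.

[5] S. Mu, D. Klabjan. On the convergence rate of LoRA gradient descent. ICML, 2026.

[6] R. Wang, C. Liu, J. C. S. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975.

[7] G. Malinovsky et al. Randomized asymmetric chain of LoRA. arXiv:2410.08305.

[8] U. Jang, J. D. Lee, E. K. Ryu. LoRA training in the NTK regime has no spurious local minima. ICML, 2024.

[9] L. Nguyen-Chi et al. How finite-rank bottlenecks shape the low-rank adaptation landscape. arXiv:2610.23343.

[10] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

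[11] R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: Optimal stochastic trace estimation. SOSA, 2021.

[12] N. Amsel et al. Query efficient structured matrix learning. arXiv:2507.19290.

[13] C. Lubich, I. Oseledets. A projector-splitting integrator for dynamical low-rank approximation. BIT, 2014.

[14] O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.

[15] N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. Electronic Journal of Probability, 2024.

[16] E. Liberty. Simple and deterministic matrix sketching. KDD, 2013.

[17] C. Tallec, Y. Ollivier. Unbiased online recurrent optimization. ICLR, 2018.

[18] J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.

## Appendix

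- Section A establishes three lemmas and then proves Theorem 3.1.
- Section B proves Theorem 3.2.

## A Details and Proof of Theorem 3.1

We use three standard facts.

- **(F1)** [18, Theorem 4.1.1] For fixed $d_1\times d_2$ matrices $C_i$ and independent standard normal $g_i$, we have $\mathbb E\|\sum g_iC_i\|_2\le\sqrt{2v\ln(d_1+d_2)}$, where $v=\max(\|\sum C_iC_i^\top\|_2,\|\sum C_i^\top C_i\|_2)$.
- **(F2)** (Gaussian concentration) A $1$-Lipschitz function of independent $\mathcal N(0,1/r)$ variables exceeds its mean by $x$ with probability at most $e^{-rx^2/2}$.
- **(F3)** (Donsker–Varadhan) For probability measures $\rho$ and $\pi$, we have $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi e^f$.

Let $\Lambda=\mathcal H(\mathcal H+\mu I)^{-1}$. Let $M_1,\dots,M_{mn}$ be its orthonormal eigenmatrices, each multiplied by the square root of its eigenvalue. Define

$$M(z)=\sum_az_aM_a,\qquad\mathcal E=\{M(z):\|z\|\le1\},\qquad T=\sum_aM_a^\top M_a.$$

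Then $\|M(z)\|\le\|z\|$, $\operatorname{Tr}T=N$, and $\sup_{M\in\mathcal E}\langle M,\Xi\rangle^2=\langle\Xi,\Lambda\Xi\rangle$ for every $\Xi$. Also $\mathcal H\preceq(\beta+\mu)\Lambda\preceq2\beta\Lambda$.

**Lemma A.1 (Gradient ellipsoid).** *At every iterate, $G\in\sqrt2\,\|G\|\,\mathcal E$.*

*Proof.* Along any line through $W$, the quadratic bound in Assumption 1 is at least $\mathcal L^*$. Together with PL, this gives

$$\langle G,\Delta\rangle^2\le2(\mathcal L(W)-\mathcal L^*)\langle\Delta,\mathcal H\Delta\rangle\le\mu^{-1}\|G\|^2\langle\Delta,\mathcal H\Delta\rangle$$

for all $\Delta$. Thus $G$ lies in the range of $\mathcal H$. Taking $\Delta=\mathcal H^\dagger G$ gives $\mu\langle G,\mathcal H^\dagger G\rangle\le\|G\|^2$. Hence $\langle G,\Lambda^\dagger G\rangle=\|G\|^2+\mu\langle G,\mathcal H^\dagger G\rangle\le2\|G\|^2$. ∎

Fix an integer $k\ge\max(\ell,\sqrt{N\ell})$ and put $\tau=k/\ell$. Then $\tau\ge1$ and $N/\tau\le k$. Let $J=\max(I,T/\tau)^{-1/2}$, where the maximum acts on eigenvalues. Let $\mathcal X$ consist of $J$ and all orthogonal projectors $X$ with $\operatorname{rank}(I-X)\le2k$ and $XTX\preceq\tau I$. For $Z\in\mathbb R^{m\times m}$, define the seminorm

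$$\psi(Z)=\sup_{M\in\mathcal E,\,X\in\mathcal X}|\langle MX,ZMX\rangle|.$$

**Lemma A.2 (Uniform embedding).** *Let $\bar Q=\sqrt{m/r}\,Q_B$, with $Q_B$ uniformly random and $r\ge32k$. With probability at least $1-e^{-k}$, we have $\psi(\bar Q\bar Q^\top-I)\le C\sqrt{k/r}$.*

*Proof.* **Step 1: reduction and decoupling.** Put $\hat M_a=M_aJ$ and $\hat M(z)=M(z)J$. Then $\|\hat M(z)\|\le\|z\|$, and $\hat T=JTJ$ satisfies $\hat T\preceq\tau I$ and $\operatorname{Tr}\hat T\le N$.

For a projector $X\in\mathcal X$, set

$$\Phi=J^{-1}XJ^{-1}-I=(J^{-2}-I)-J^{-1}(I-X)J^{-1}.$$

This matrix has rank at most $3k$. Since $J^{-2}\preceq I+T/\tau$, we have $\|J^{-1}XJ^{-1}\|_2=\|XJ^{-2}X\|_2\le2$, so $\|\Phi\|_2\le1$. For $X=J$, set $\Phi=0$. In both cases

$$\langle MX,ZMX\rangle=\operatorname{Tr}\big((I+\Phi)\hat M^\top Z\hat M\big).$$

Hence $\psi\le\psi_0+\psi_1$, where

$$\psi_0(Z)=\sup|\operatorname{Tr}(\hat M^\top Z\hat M)|,\qquad\psi_1(Z)=\sup|\operatorname{Tr}(\Phi\hat M^\top Z\hat M)|.$$

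The suprema run over $\hat M=\hat M(z)$ with $\|z\|\le1$, and over symmetric $\Phi$ of rank at most $3k$ with $\|\Phi\|_2\le1$.

Let $\Omega,\Omega'\in\mathbb R^{m\times r}$ have independent $\mathcal N(0,1/r)$ entries. For any seminorm $\chi$, Jensen's inequality and the rotation to $(\Omega\pm\Omega')/\sqrt2$ give

$$\mathbb E\chi(\Omega\Omega^\top-I)\le\mathbb E\chi(\Omega\Omega^\top-\Omega'\Omega'^\top)=\mathbb E\chi(\Omega\Omega'^\top+\Omega'\Omega^\top)\le2\,\mathbb E\chi(\Omega\Omega'^\top).\tag{2}$$

**Step 2: the term $\psi_0$.** For $\omega\in\mathbb R^m$, let $F(\omega)$ be the $n\times mn$ matrix with columns $\hat M_a^\top\omega$, and let $F_i=F(e_i)$. Define the linear maps

$$\mathsf S(Z)=\sum_{i,i'}Z_{ii'}F_i^\top F_{i'},\qquad\mathsf T(Z)=\sum_{i,i'}Z_{ii'}F_iF_{i'}^\top=\sum_a\hat M_a^\top Z\hat M_a.$$

We have $z^\top\mathsf S(Z)z=\langle\hat M(z),Z\hat M(z)\rangle$. Thus $\mathsf S(I)\preceq I$, and $\psi_0(Z)=\|\mathsf S(Z)\|_2$ for symmetric $Z$. Also $\mathsf T(I)=\hat T$.

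Write $s_\Omega=\|\mathsf S(\Omega\Omega^\top)\|_2$ and $t_\Omega=\|\mathsf T(\Omega\Omega^\top)\|_2$, and let $\omega_j$ be the columns of $\Omega$. Given $\Omega$, both $\mathsf S(\Omega\Omega'^\top)$ and $\mathsf T(\Omega\Omega'^\top)$ are Gaussian series $\sum_{i,j}\Omega'_{ij}C_{ij}$:

- For the first, $C_{ij}=F(\omega_j)^\top F_i$. Here $\sum C_{ij}C_{ij}^\top\preceq\tau s_\Omega I$ and $\sum C_{ij}^\top C_{ij}\preceq t_\Omega I$.
- For the second, $C_{ij}=F(\omega_j)F_i^\top$, and the two bounds are interchanged.

Let $\nu$ be the larger of $\mathbb E\|\mathsf S(\Omega\Omega^\top-I)\|_2$ and $\mathbb E\|\mathsf T(\Omega\Omega^\top-I)\|_2$. Then $\mathbb Es_\Omega\le1+\nu$ and $\mathbb Et_\Omega\le\tau+\nu$. By (2) and (F1),

$$\nu^2\le\frac{8\ell}r\,\mathbb E[\tau s_\Omega+t_\Omega]\le\frac{16k}r(1+\nu).$$

Since $r\ge32k$, this forces $\nu\le1$. Consequently

$$\mathbb E\psi_0(\Omega\Omega^\top-I)\le6\sqrt{k/r},\qquad\mathbb Es_\Omega\le2,\qquad\mathbb Et_\Omega\le2\tau.\tag{3}$$

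**Step 3: the term $\psi_1$.** Condition on $\Omega$. For $1\le j\le3k$, consider parameters $\theta=(z,z',U,V)$ with $z,z'\in\mathbb R^{mn}$ and $U,V\in\mathbb R^{n\times j}$. Set

$$Y(\theta)=\hat M(z')VU^\top\hat M(z)^\top\Omega,\qquad g(\theta)=\sqrt r\,\frac{\langle\Omega',Y(\theta)\rangle}{\|Y(\theta)\|},$$

with $g=0$ when $Y=0$.

Let $\pi_j$ be the centered Gaussian law with independent coordinates, of variance $1/(kj)$ in $z,z'$ and $1/k$ in $U,V$. Each $g(\theta)$ is standard normal or zero, so $\mathbb E_{\Omega'}e^{g^2/4}\le\sqrt2$. Therefore

$$\zeta:=\ln\sum_{j\le3k}\mathbb E_{\pi_j}e^{g^2/4}\quad\text{satisfies}\quad\zeta\ge0,\qquad\mathbb E[\zeta\mid\Omega]\le\ln(3\sqrt2\,k)\le2k.$$

Now take any admissible $\hat M=\hat M(z)$ and $\Phi$. Choose an orthonormal basis $V$ of the range of $\Phi$ such that $\hat MV$ has orthogonal columns, with norms $\sigma_1\ge\sigma_2\ge\cdots$. Put $U=\Phi V$, so that $\Phi=VU^\top$ and $\|U\|_2\le1$.

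Split the columns into blocks $U_h,V_h$ with indices in $[2^h,2^{h+1})$, of sizes $j_h$. There are at most $\ell$ blocks and $\sum j_h\le3k$. By monotonicity, $\sum_hj_h\sigma_{2^h}^2\le2\sum_i\sigma_i^2\le2$. Moreover,

$$\operatorname{Tr}(\Phi\hat M^\top\Omega\Omega'^\top\hat M)=\sum_hb_h,\qquad b_h=\langle\Omega',Y(z,z,U_h,V_h)\rangle.$$

Fix $h$, write $j=j_h$, and let $\rho$ be $\pi_j$ shifted to have mean $(z,z,U_h,V_h)$. Then $\mathrm{KL}(\rho\|\pi_j)\le2kj$, so (F3) gives $\mathbb E_\rho g^2\le4j(2k+\zeta)$. By multilinearity, $b_h=\mathbb E_\rho\langle\Omega',Y\rangle$. Cauchy–Schwarz now gives

$$b_h^2\le\frac{4j(2k+\zeta)}r\,\mathbb E_\rho\|Y\|^2.$$

Write $(\tilde z,\tilde z',\tilde U,\tilde V)$ for a sample from $\rho$. Its four components are independent, so $\mathbb E_\rho\|Y\|^2=\operatorname{Tr}(\Psi_1\Psi_2)$, where

$$\Psi_1=\mathbb E_\rho[\tilde V^\top\hat M(\tilde z')^\top\hat M(\tilde z')\tilde V],\qquad\Psi_2=\mathbb E_\rho[\tilde U^\top\hat M(\tilde z)^\top\Omega\Omega^\top\hat M(\tilde z)\tilde U].$$

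With $\Psi=\hat M^\top\hat M+\hat T/(kj)$, we have $\Psi_1=V_h^\top\Psi V_h+(\operatorname{Tr}\Psi/k)I$. Hence

$$j\|\Psi_1\|_2\le x_h:=j\sigma_{2^h}^2+\frac jk+\frac\tau k+\frac N{k^2}.$$

Similarly,

$$\operatorname{Tr}\Psi_2=\operatorname{Tr}\Big[\Big(\hat M^\top\Omega\Omega^\top\hat M+\frac{\mathsf T(\Omega\Omega^\top)}{kj}\Big)\Big(U_hU_h^\top+\frac jkI\Big)\Big]\le y_h,$$

where

$$y_h:=\|\Omega^\top\hat MU_h\|^2+\frac jks_\Omega+\frac{t_\Omega}k+\frac{\operatorname{Tr}\mathsf T(\Omega\Omega^\top)}{k^2}.$$

Since $\tau/k=1/\ell$ and $N/k^2\le1/\ell$, summing over blocks gives $\sum x_h\le7$ and

$$\sum y_h\le y_\Omega:=4s_\Omega+\frac{\ell\,t_\Omega}k+\frac{\ell\operatorname{Tr}\mathsf T(\Omega\Omega^\top)}{k^2}.$$

By (3), $\mathbb Ey_\Omega\le11$. A second use of Cauchy–Schwarz yields

$$\sum_h|b_h|\le\sqrt{28(2k+\zeta)\,y_\Omega/r}.$$

The right side does not depend on $z$ or $\Phi$. Thus $\mathbb E\psi_1(\Omega\Omega'^\top)\le\sqrt{1232\,k/r}$. Together with (2) and (3), the variable $\psi_\Omega:=\psi(\Omega\Omega^\top-I)$ has mean at most $78\sqrt{k/r}$.

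**Step 4: concentration and orthonormalization.** Define

$$\phi(\Omega)=\sup_{M\in\mathcal E,\,X\in\mathcal X}\Big|\sqrt{1+\|\Omega^\top MX\|^2}-\sqrt{1+\|MX\|^2}\Big|.$$

Since $\|MX\|\le1$, this function is $1$-Lipschitz, and $2\phi\le\psi_\Omega\le3\phi+\phi^2$. By (F2), $(\mathbb E\phi^{2k})^{1/(2k)}\le C\sqrt{k/r}$. As $k\le r$, it follows that $(\mathbb E\psi_\Omega^k)^{1/k}\le C\sqrt{k/r}$.

In the polar decomposition $\Omega=Q(\Omega^\top\Omega)^{1/2}$, the factor $Q$ is uniform and independent of $\Omega^\top\Omega$. So $\mathbb E[\Omega\Omega^\top\mid Q]=(m/r)QQ^\top$. By Jensen's inequality, the same moment bound holds for $\psi(\bar Q\bar Q^\top-I)$. Markov's inequality finishes the proof. ∎

Next, put $R=\bar Q^\top G(I-P)$. The amplified step changes $W$ by $-D/\beta$, where $D=GP+\bar QR$. The vector $w$ in Algorithm 1 is centered Gaussian with covariance

$$\Sigma=(I-P)G^\top G(I-P)+R^\top R.$$

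**Lemma A.3 (Descent term).** *Let $\gamma=\delta/40$. Suppose $\psi(\bar Q\bar Q^\top-I)\le\gamma$, $\operatorname{rank}P\le k$, and $\operatorname{Tr}(T\Sigma)\le\gamma^2\tau\operatorname{Tr}\Sigma$. Then the iteration is not slow.*

*Proof.* The case $G=0$ is trivial. The estimates below are homogeneous in $G$, so we write them for $\|G\|=1$. By Lemma A.1, $G\in\sqrt2\,\mathcal E$.

Let $\Pi$ be the spectral projector of $(I-P)T(I-P)$ for eigenvalues above $\tau$. Its rank is at most $N/\tau\le k$, so $X=I-P-\Pi$ belongs to $\mathcal X$. Since $(I-P)T(I-P)=\Pi T\Pi+XTX$,

$$\tau\operatorname{Tr}(\Pi\Sigma)\le\operatorname{Tr}(\Pi T\Pi\,\Sigma)\le\gamma^2\tau\operatorname{Tr}\Sigma.$$

Also $\operatorname{Tr}(X\Sigma)=\|GX\|^2+\|\bar Q^\top GX\|^2\le2+2\gamma$. It follows that $\operatorname{Tr}\Sigma\le(2+2\gamma)/(1-\gamma^2)\le3$. Using $J^{-2}\preceq I+T/\tau$, we get

$$\|G\Pi\|^2\le3\gamma^2,\qquad\|R\Pi J^{-1}\|^2\le6\gamma^2.$$

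The error of the step is

$$\Xi=D-G=(\bar Q\bar Q^\top-I)GX-G\Pi+\bar QR\Pi.$$

Pair each of the three terms with an arbitrary $M\in\mathcal E$.

- The first contributes at most $\sqrt2\,\gamma$ in absolute value, because a symmetric bilinear form in $z$ has the same norm as its quadratic form.
- The second contributes at most $\sqrt3\,\gamma$.
- The third equals $\langle\bar Q^\top MJ,R\Pi J^{-1}\rangle$. As $J\in\mathcal X$, it contributes at most $\sqrt{6(1+\gamma)}\,\gamma$.

The total is at most $6\gamma$. Hence $|\langle G,\Xi\rangle|\le9\gamma$ and $\|\mathcal H^{1/2}\Xi\|\le9\gamma\sqrt\beta$. By Assumption 1, the amplified step lowers the loss by at least

$$\frac{1-9\gamma}\beta-\frac{(1+9\gamma)^2}{2\beta}=\frac{1-36\gamma-81\gamma^2}{2\beta}\ge\frac{1-\delta}{2\beta}.\qquad∎$$

**Proof of Theorem 3.1.**

*(a)* Basis updates leave $W$ unchanged, so the computation of [2] applies exactly. The plain step is $\Delta=-(Q_BQ_B^\top G+GP)/(2\beta)$. It satisfies

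$$\langle G,\Delta\rangle=-\frac{\alpha_t\|G\|^2}{2\beta},\qquad\|\Delta\|^2\le\frac{\alpha_t\|G\|^2}{2\beta^2}.$$

The loss therefore falls by at least $\alpha_t\|G\|^2/(4\beta)$, and PL gives the claim.

*(b)* Take $k=r_0+K$. For $C$ large enough, Lemma A.2 gives $\psi(\bar Q\bar Q^\top-I)\le\gamma$ except with probability $e^{-k}$. Fix such a $Q_B$.

Through the first $K$ slow iterations, $Q_A$ has at most $k<r$ columns. Step 4 of the algorithm is therefore not used, and $Q_B$ stays fixed. By Lemma A.3, each of these slow iterations has $\operatorname{Tr}(T\Sigma)>\gamma^2\tau\operatorname{Tr}\Sigma$.

Condition on the past at such an iteration. The nonnegative Gaussian quadratic form $w^\top Tw$ has mean $\operatorname{Tr}(T\Sigma)$, and its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/12$. By Markov's inequality, $\|w\|^2>24\operatorname{Tr}\Sigma$ with probability at most $1/24$. So with conditional probability at least $1/24$,

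$$\frac{w^\top Tw}{\|w\|^2}\ge\frac{\gamma^2\tau}{48}.$$

Call the iteration *productive* when this inequality holds.

The appended columns are orthonormal and $\operatorname{Tr}T=N$. Since $K\ge192\sqrt{N\ell}/\gamma$, the number of productive iterations is at most

$$\frac{48N}{\gamma^2\tau}\le\frac{48N\ell}{\gamma^2K}\le\frac K{48}.$$

If fewer than $K$ slow iterations occur, pad the sequence to length $K$ with independent trials of success probability $1/24$. The number of successes then stochastically dominates a $\mathrm{Binomial}(K,1/24)$ variable. By the Chernoff bound, it is at most $K/48$ with probability at most $e^{-K/192}\le e^{-\ell}$. This bounds the probability that $K$ slow iterations occur.

The total failure probability is at most $2e^{-\ell}\le p$. By PL, every iteration that is not slow contracts the gap by $1-(1-\delta)\mu/\beta$. By part (a), the others do not increase it. ∎

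## B Proof of Theorem 3.2

There are at most $1+\log_2d$ nonempty index blocks, and $t_0\ge\beta/(2\mu)$. This gives the rank bound.

For the rate, consider the first $j\le t_0$ iterations of one epoch, numbered from zero. Since the gradient is Lipschitz, induction shows that all variables below have finite moments of every order.

At each iteration let $a_h=\|U_h\|_2^2=\|V_h\|_2^2$, and let $c_h$ be the sum of $a_h$ over the $j$ iterations. Put $\rho_h=2^{h+2}r\ge|I_h|$ and $\mathcal R=\sum_{t<j}\|G_t\|/\beta$.

**Step 1: the total amount rounded.** The triangle inequality for the sum of the top $r$ singular values gives, in nuclear norm,

$$\|H_{\rm new}\|_*\le\|H\|_*+\sqrt r\,\|G\|/\beta-ra_0.$$

Summing over iterations yields $c_0\le\mathcal R/\sqrt r$.

For $h\ge1$, Weyl's inequality and $\operatorname{rank}H\le r$ give $a_h\le\sigma_{2^hr}(G)/\beta$. Comparing with the singular values of $G$ indexed by $(2^{h-1}r,2^hr]$, we get $\sum_{h\ge1}\rho_ha_h^2\le8\|G\|^2/\beta^2$. Minkowski's inequality now gives

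$$\sum_{h\ge0}\rho_hc_h^2\le12\,\mathcal R^2.\tag{4}$$

**Step 2: the cost of rounding.** Realize each $\xi_h$ as the endpoint of a Brownian motion $\xi_h(s)$, $0\le s\le1$, with variance $s/r$ per entry. Interpolate $B_h(s)$ and $A_h(s)$ accordingly, and let $Y_h(s)$ be $B_h(s)$ stacked on top of $A_h(s)^\top$. The process

$$\mathcal M(s)=\sum_h\big[B_h(s)A_h(s)-B_h(0)A_h(0)-sU_hV_h^\top\big]$$

is a martingale. Since $H_{\rm new}+\sum_hU_hV_h^\top=H-G_t/\beta$, the next weight is $W_{t+1}=W_t-G_t/\beta+\mathcal M(1)$.

For any $E$ with $\|E\|=1$, the quadratic variation of $\langle E,\mathcal M\rangle$ grows at rate

$$\frac1r\sum_h\|U_h^\top EA_h(s)^\top+V_h^\top E^\top B_h(s)\|^2\le\frac4r\sum_ha_h\|Y_h(s)\|_2^2.$$

This bounds the spectral norm of the instantaneous covariance of $\mathcal M$. The trace of that covariance times any Hessian is at most $\Gamma$ times this bound. Itô's formula and smoothness therefore give

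$$\mathbb E\mathcal L_{t+1}\le\mathbb E\mathcal L_t-\frac{\mathbb E\|G_t\|^2}{2\beta}+e_t,\qquad e_t=\frac{2\Gamma}r\sum_h\mathbb E\int_0^1a_h\|Y_h(s)\|_2^2\,ds.\tag{5}$$

**Step 3: the size of the factors.** Fix $h$, drop it from the notation, and concatenate the $j$ time intervals. Then $Y(0)=0$ and $dY=Z\,d\xi$, where $Z$ is $U$ stacked on top of $V$. We have $\|Z\|_2^2\le2a$ and $\|Z\|^2\le2a\rho$. Let

$$\mathcal I=\mathbb E\int_0^ja\|Y\|_2^2\,ds.$$

Take a $1/2$-net of the unit sphere of $\mathbb R^r$ with at most $5^r$ points $y$, so that $\|Y\|_2\le2\max_y\|Yy\|$. By Itô's formula, $\|Yy\|^2$ is a drift term at most $2\rho c/r$ plus a martingale $x_y$. The quadratic variation of $x_y$ grows at rate at most $8a\|Y\|_2^2/r$.

For $r\ge2$, the Hessian of the squared $\ell_r$ norm is at most $2(r-1)\|x\|_{\ell_r}^{2-r}\operatorname{diag}(|x_y|^{r-2})$. Apply Itô's formula to this function of $x=(x_y)$. To avoid the singularity at zero, append a positive constant coordinate and let it tend to zero. Hölder's inequality gives

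$$\mathbb E\|x(j)\|_{\ell_r}^2\le(r-1)(5^r)^{2/r}\,\frac8r\,\mathcal I\le200\,\mathcal I.$$

By Doob's inequality, $\mathbb E\sup_s\max_yx_y(s)^2\le800\,\mathcal I$. Hence

$$\mathcal I\le\mathbb E\big[c\sup_s\|Y\|_2^2\big]\le\frac{8\rho}r\,\mathbb Ec^2+4\sqrt{800\,\mathcal I\,\mathbb Ec^2}.$$

As $\mathcal I<\infty$ and $\rho\ge r$, we conclude that $\mathcal I\le C(\rho/r)\,\mathbb Ec^2$.

**Step 4: contraction.** Let $\mathcal G=\sum_{t<j}\mathbb E\|G_t\|^2$. Step 3, equation (4), and $j\le\beta/\mu$ give

$$\sum_{t<j}e_t\le\frac{C\Gamma}{r^2}\,\mathbb E\mathcal R^2\le\frac{C\Gamma}{\mu r^2}\cdot\frac{\mathcal G}\beta.$$

Put $\lambda=1-(1-\delta)\mu/\beta$ and $D_t=\mathbb E[\mathcal L_t-\mathcal L^*]$. By (5) and PL,

$$D_{t+1}\le\lambda D_t-\frac\delta{2\beta}\,\mathbb E\|G_t\|^2+e_t.$$

Since $1-1/t_0\le\lambda\le1$, we have $1/e\le\lambda^i\le1$ for $0\le i<t_0$. Unrolling the recursion gives

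$$D_j\le\lambda^jD_0-\Big(\frac\delta{2e}-\frac{C\Gamma}{\mu r^2}\Big)\frac{\mathcal G}\beta\le\lambda^jD_0,$$

where the last step uses the assumed lower bound on $r$. Applying this to each epoch in turn proves the theorem. ∎
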